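# On the exact P-algorithm for infinitely smooth statistical models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The one-dimensional P-algorithms based on the Wiener model and on a two-neighbour approximation of a smooth model concentrate their trial points near the global minimizer. We study the algorithm that uses the full conditional distribution, with exact observations and a fixed margin. For the Gaussian correlation on an interval we prove that eventually every gap between trial points is within absolute constant factors of the Chebyshev spacing, whatever the margin. The objective may be any entire function, or any $C^2$ function if the search starts from sufficiently many Chebyshev points. This gives the order of the error and an arcsine law valid down to the scale of single gaps. The proof also shows that the classical Leja points of an interval have gaps $O(1/n)$ and Lebesgue constants $O(n^{11/6})$. Finally, we consider objectives in the native space of the model, in any dimension, with a unique interior minimizer that is never hit exactly. A small margin makes the normalized distance to the minimizer arbitrarily small for Matérn models. It cannot do so for isotropic models with monotone, rapidly varying spectral density.

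**Keywords:** optimization, statistical models, convergence, Leja points.

## 1. Introduction

The P-algorithm of Kushner (1964) observes the objective function where a statistical model gives the largest probability of improving the record by a margin $\epsilon$. Calvin and Žilinskas (2000) asked how the model affects convergence for a fixed objective. They compared the Wiener model with a smooth stationary model and found the same picture for both. The local spacing of the trial points is a power of $f(x)-\min f+\epsilon$, up to bounded factors, and the asymptotic error constant tends to zero with $\epsilon$.

Their smooth algorithm, introduced in Calvin and Žilinskas (1999), conditions only on the two neighbouring observations. Present implementations condition on all observations, often with the Gaussian correlation. This model is outside the convergence theory for the related expected improvement method due to Vazquez and Bect (2010), and Yarotsky (2013a) showed that with it expected improvement can fail on a $C^\infty$ objective. The rates of Bull (2011) require the objective to lie in the native space of the model. A preference of such methods for the boundary has been studied by Bånkestad, Jarl and Sjölund (2026). Wenzel, Santin and Haasdonk (2021) proved sharp spacing estimates for greedy kernel designs, but only for kernels of finite smoothness.

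In this paper we determine the spacing of the exact one-dimensional algorithm with Gaussian correlation. We treat entire objectives, and $C^2$ objectives after a sufficiently large Chebyshev initial design. The outcome is very different from that of the approximation: up to absolute constants, the asymptotic spacing depends neither on the objective nor on $\epsilon$. A limit distribution would not settle this question, because the error is decided by the single gap that contains the minimizer.

We reduce the problem to sequences of the type introduced by Leja (1957). Their arcsine limit distribution is classical. Taylor and Totik (2010) proved that their Lebesgue constants are subexponential, and Andrievskii and Nazarov (2022) obtained $O(n^{13/4})$. Pouchol (2026) lowered the exponent to about $2.18$ by using local separation. Such bounds give gaps $O(n^{-1}\log n)$. We prove a local version of the inequality of Andrievskii and Nazarov. It yields the exponent $11/6$ and the sharp gap order $1/n$, which to our knowledge is new even for classical Leja points.

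## 2. P-algorithm

Let $f$ be continuous on $X=[-1,1]$, with minimum $M$. The model is a stationary Gaussian process $\xi$ with zero mean, unit variance and correlation

$$E(x)=\exp(-x^2/2\gamma^2),\qquad \gamma>0. \tag{2.1}$$

Given $\xi(x_i)=f(x_i)$ at distinct points $x_1,\dots,x_n$, let $m_n(x)$ and $\sigma_n(x)$ be the conditional mean and standard deviation. Put $M_n=\min_{i\le n}f(x_i)$ and $\Delta_n=M_n-M$. Fix $\epsilon>0$. After a nonempty initial design, the algorithm maximizes the conditional probability of $\xi(x)<M_n-\epsilon$. That is,

$$x_{n+1}\in\arg\max_{x\in X} Z_n(x),\qquad Z_n(x)=\frac{M_n-\epsilon-m_n(x)}{\sigma_n(x)}. \tag{2.2}$$

Since $Z_n$ tends to $-\infty$ at the old points, the maximum is attained at a new point. Ties are broken arbitrarily.

We consider two situations.

**(A)** The objective is the restriction of an entire function, and the initial design is arbitrary. This includes polynomials, trigonometric sums and almost all sample functions of the model.

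**(B)** The objective is in $C^2(X)$, and the initial design consists of the zeros of the Chebyshev polynomial $T_{n_0}$. Here $n_0$ exceeds a threshold depending on $f,\epsilon,\gamma$, which is supplied by the proof of Lemma 3.5.

The global characteristic of Calvin and Žilinskas (2000) is

$$\Gamma_\beta(\epsilon)=\int_X F(x)^{-\beta}dx,\qquad F(x)=1+\frac{f(x)-M}{\epsilon}.$$

If the minimizer is unique, then $\Gamma_\beta(\epsilon)\to0$ as $\epsilon\downarrow0$.

Let $H$ be the native (reproducing kernel Hilbert) space of the model. We use the standard facts

$$\sigma_n(x)=\sup\{|g(x)|:\ \|g\|_H\le1,\ g(x_1)=\dots=g(x_n)=0\}, \tag{2.3}$$

where complex-valued $g$ may be allowed, and

$$|g-m_n|\le\|g\|_H\,\sigma_n\quad\text{if } g\in H \text{ takes the observed values}. \tag{2.4}$$

Write $\|\cdot\|$ for the maximum norm on $X$, and put

$$\omega_n(x)=\prod_{i\le n}(x-x_i),\qquad \ell_{k,n}(x)=\frac{\omega_n(x)}{(x-x_k)\omega_n'(x_k)},$$

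$$\mathcal L_n=\Big\|\sum_{k\le n}|\ell_{k,n}|\Big\|,\qquad \bar x_n=\frac1n\sum_{i\le n}x_i .$$

The letters $c,C$ denote positive constants that may change from line to line. The next two lemmas hold for arbitrary distinct points.

LEMMA 2.1 *Uniformly in the points and in $x\in X$, as $n\to\infty$,*

$$\sigma_n(x)=c_n|\omega_n(x)|\,E(x-\bar x_n)\,\big(1+O(n^{-1/2})\big),$$

*where $c_n$ does not depend on $x$ and $0<c_n\le C\gamma^{-n}/\sqrt{n!}$. The constants depend only on $\gamma$.*

Yarotsky (2013a) compared $\sigma_n$ with $|\omega_n|$ up to factors exponential in $n$. We need the factor to be bounded.

Proof. Put $t=(x-\bar x_n)/\gamma$, define $t_i$ likewise, and let $\Omega(t)=\prod_i(t-t_i)$. Then $\sum t_i=0$ and $|t|,|t_i|\le b:=2/\gamma$. In this variable $H$ consists of the functions $e^{-t^2/2}G(t)$, where $G=\sum G_jt^j$ is entire, with squared norm

$$\|G\|_*^2=\sum_j|G_j|^2j!=\frac1\pi\int_{\mathbb C}|G(z)|^2e^{-|z|^2}\,d^2z.$$

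By (2.3), $\sigma_n(x)=e^{-t^2/2}|\Omega(t)|k(t)$, where $k(t)$ is the supremum of $|\phi(t)|$ over entire $\phi=\sum\phi_jt^j$ with $\|\Omega\phi\|_*\le1$.

The inequality of arithmetic and geometric means gives $|\Omega(z)|^2\le(|z|^2+b^2)^n$. Hence $\|\Omega\|_*^2\le e^{b^2}n!$ and $k(0)\ge c/\sqrt{n!}$.

For $|z|\ge\sqrt n/2\ge2b$ we have

$$\log|\Omega(z)/z^n|\ge-\operatorname{Re}\sum_i t_i/z-\sum_i t_i^2/|z|^2\ge-4b^2.$$

Integration over this region gives

$$\|\Omega\phi\|_*^2\ge e^{-8b^2}\sum_j|\phi_j|^2\int_{n/4}^\infty s^{n+j}e^{-s}ds\ge c\sum_j|\phi_j|^2(n+j)!.$$

Every admissible $\phi$ therefore has $|\phi_j|\le Cn^{-j/2}/\sqrt{n!}$. Thus $k(0)\le C/\sqrt{n!}$, and $|k(t)-k(0)|\le Cn^{-1/2}/\sqrt{n!}$ for $|t|\le b$. Take $c_n=\gamma^{-n}k(0)$. ■

LEMMA 2.2 *If $f$ is entire, then $\|m_n-f\|\to0$. If $f\in C^2(X)$, then $\|m_n-f\|\le C\mathcal L_n/n^2$ for large $n$. The constant and the threshold depend only on $f$ and $\gamma$.*

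The first assertion goes back to Yarotsky (2013b).

Proof. For a polynomial $p=\sum a_jx^j$ we have $\|Ep\|_H^2=\sum a_j^2\gamma^{2j}j!$.

Let $f$ be entire, and let $p$ be the Lagrange interpolant of $f/E$ at the $n$ points. Hermite's remainder formula on the circle of radius 6 shows that $p-f/E=O((4/5)^n)$ on the disc of radius 3. Hence $|a_j|\le C3^{-j}$. By (2.4) and Lemma 2.1,

$$\|Ep-m_n\|\le C2^n\sum_{j<n}3^{-j}\gamma^{j-n}\sqrt{j!/n!}\le C(2/3)^n\sum_{i\ge1}\frac{(3/\gamma)^i}{\sqrt{i!}}\to0 .$$

Now let $f\in C^2(X)$, and write $m_n=\sum_k f(x_k)u_k$. The weight $u_k(x)$ is the regression coefficient of $\xi(x)$ on $\xi(x_k)$, given the other $n-1$ values. Its modulus is at most the ratio of the two conditional standard deviations. Lemma 2.1 for these $n-1$ points gives

$$|u_k(x)|\le C|\ell_{k,n}(x)|. \tag{2.5}$$

By Jackson's theorem there is $p$ of degree at most $n/2$ with $\|f-Ep\|\le Cn^{-2}$. Its coefficients are at most $C^n$. By (2.4), the prediction error for $Ep$ is at most $C^n\sqrt{\lfloor n/2\rfloor!/n!}=O(n^{-2})$. By (2.5), the prediction error for $f-Ep$ is at most $C\mathcal L_nn^{-2}$. ■

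## 3. Asymptotic normalized error bounds

THEOREM 3.1 *Consider the P-algorithm (2.2) with correlation (2.1), under (A) or (B). Then $\Delta_n\downarrow0$. Suppose also that $f$ has a unique global minimizer $x^*\in(-1,1)$, and that $f(x)-M\sim\Lambda|x-x^*|^\alpha$ as $x\to x^*$, with $\Lambda,\alpha>0$. Unless $x^*$ is itself a trial point,*

$$\Big(\frac\pi4\Big)^{\alpha}\le\limsup_{n\to\infty}\frac{n^\alpha\Delta_n}{\Lambda\,(1-x^{*2})^{\alpha/2}}\le C_0^\alpha, \tag{3.1}$$

*where $C_0$ is an absolute constant.*

Neither $\epsilon$, nor $\gamma$, nor any global characteristic of $f$ appears in (3.1).

The proof rests on properties of sequences of distinct points that satisfy

$$w(x_{j+1})|\omega_j(x_{j+1})|\ge e^{-A}\|w\omega_j\| \tag{3.2}$$

from some index $n_0\ge1$ on. Here $A\ge0$, and $w$ is a positive continuous function on $X$. Classical Leja points have $w=1$, $A=0$ and $n_0=1$. Put

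$$\kappa=\tfrac56+5A.$$

LEMMA 3.2 *Let (3.2) hold for $n_0\le j<n$. For $k\le n$ put*

$$B_k=\frac{\|w\,\ell_{k,\max(k,n_0)}\|}{w(x_k)},\qquad \delta_k=\min_{j\le n,\ j\ne k}|x_j-x_k|.$$

*Then for all $y\in X$,*

$$\frac{w(y)}{w(x_k)}|\ell_{k,n}(y)|\le CB_k\max\Big(1,\frac{|y-x_k|}{\delta_k}\Big)^{\kappa}, \tag{3.3}$$

*where $C$ depends only on $A$. Moreover, $B_k\le e^A$ for $k>n_0$.*

The idea of exchanging the evaluation point for a trial point, while balancing two points on opposite sides of $x_k$, is due to Andrievskii and Nazarov (2022). Their bound contains the diameter of the point set. The new ingredient is the function $\Phi$ below, built on the harmonic mean, which replaces the diameter by $|y-x_k|$.

Proof. The last assertion is (3.2) with $j=k-1$.

Fix the point, different from $x_k$, at which (3.3) is to be proved. Move the origin to $x_k$. As the unit of length take the smaller of $\delta_k$ and the distance to that point. For $\max(k,n_0)\le j\le n$ define

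$$V_j(y)=\log\frac{w(y)\,|y\,\ell_{k,j}(y)|}{w(0)B_k}\in[-\infty,\infty).$$

At the first index, $V_j(y)\le\log|y|$. The polynomial $y\,\ell_{k,j}(y)$ is a multiple of $\omega_j(y)$. Hence, writing $x=x_{j+1}$, we have $|x|\ge1$ and

$$V_{j+1}(y)=V_j(y)+\log|1-y/x|, \tag{3.4}$$

$$V_j(y)\le V_j(x)+A. \tag{3.5}$$

*Step 1: two evaluation points.* Let $a$ and $-b$ belong to the interval, with $a,b\ge1$. Put

$$h=\frac{ab}{a+b}\ge\frac12,\qquad u=\frac ha,\qquad v=\frac hb .$$

Then $u+v=1$ and $ua=vb=h$. We claim that for all such pairs

$$uV_j(a)+vV_j(-b)\le\Phi(a,b):=(1+\kappa)\log 2h+\frac1{24}-\frac{uv}{6}. \tag{3.6}$$

At the first index this follows from $u\log a+v\log b\le\log2h$ and $uv\le1/4$. For the induction step assume by symmetry that $x>0$.

Suppose $x\ge4a/5$. Since $\log|1-y|\le-y$ for $y\le5/4$, the left side of (3.6) increases by at most $(-ua+vb)/x=0$.

Suppose $x<4a/5$. Let $h',u',v'$ be the quantities belonging to the pair $(x,b)$. Put $s=h'/h\in(0,1)$ and $t=1-s$. Then

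$$v'=sv,\qquad t=u'\Big(1-\frac xa\Big)\ge\frac{u'}5,\qquad \frac ax-1=\frac t{su},\qquad 1+\frac bx=\frac1{sv}.$$

Apply (3.5) at $a$ with weight $u$, and at $-b$ with weight $v-v'$. These weights add up to $u'$. By the induction hypothesis,

$$uV_j(a)+vV_j(-b)\le\Phi(x,b)+u'A\le\Phi(x,b)+5A\log(1/s).$$

By (3.4), passing to $j+1$ adds $\log(1/s)+u\log(t/u)+v\log(1/v)$. It therefore suffices to prove

$$u\log\frac tu+v\log\frac1v\le\frac56\log\frac1s+\frac{u'v'-uv}6. \tag{3.7}$$

Since $v^2\ge1-2u$,

$$u'v'-uv=t\big((2-t)v^2-v\big)\ge t(1-t-3u).$$

Concavity of the logarithm and $t\le2\sinh(t/2)$ give

$$u\log\frac{te^{t/2}}u+v\log\frac1v\le\log(1+te^{t/2})\le t\le\frac56\log\frac1{1-t}+\frac{t(1-t)}6 .$$

Subtracting $ut/2$ yields (3.7), and hence (3.6).

*Step 2: one evaluation point.* We claim that

$$V_j(y)\le(1+\kappa)\log 2|y|+A+\tfrac1{24}\qquad(|y|\ge1). \tag{3.8}$$

This holds at the first index. For the induction step let $y=a>0$, by symmetry. There are three cases.

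- If $x\ge a/2$, then $V_{j+1}(a)\le V_j(a)$.
- If $0<x<a/2$, then $V_{j+1}(a)\le V_j(x)+A+\log(a/x)$. Apply (3.8) at $x$, and use $A\le\kappa\log(a/x)$.
- If $x=-b<0$, then (3.5) and (3.6) give $V_j(a)\le uV_j(a)+vV_j(-b)+A\le\Phi(a,b)+A$. Passing to $j+1$ adds $\log(1+a/b)=\log(a/h)\le(1+\kappa)\log(a/h)$.

In each case (3.8) persists. Taking $j=n$ and exponentiating proves (3.3). ■

The natural distance on $X$ is $\rho(x,y)=|\arccos x-\arccos y|$. The formula for a difference of cosines gives, with absolute constants,

$$|x-t|\asymp\rho(x,t)\big(\rho(x,t)+\sqrt{1-t^2}\big),\qquad \frac{|x-t|}{|y-t|}\le C\Big(1+\frac{\rho(x,t)}{\rho(y,t)}\Big)^2 . \tag{3.9}$$

Write $x_i=\cos\theta_i$ with $\theta_i\in[0,\pi]$. We also need the Fourier expansion

$$U_n(\theta):=\log|2^n\omega_n(\cos\theta)|=-2\sum_{m\ge1}\frac{\cos m\theta}{m}\sum_{i\le n}\cos m\theta_i . \tag{3.10}$$

LEMMA 3.3 *(i) If (3.2) holds for all $j\ge n_0$, then*

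$$\liminf_{n\to\infty}\ n\min_{i<k\le n}\rho(x_i,x_k)\ge\arcsin e^{-A}.$$

*(ii) Let (3.2) hold for $n_0\le j<n$. Suppose that the first $n_0$ points have mutual $\rho$-distances at least $b/n_0$, and that $\|\ell_{k,n_0}\|\le B$ for $k\le n_0$. Then*

$$\mathcal L_n\le C\sum_{i=1}^n(n^2/i)^\kappa,$$

*where $C$ depends only on $A,b,B,w$. In particular $\mathcal L_n\le Cn^{1+\kappa}$ if $\kappa<1$.*

*(iii) For arbitrary distinct points, $|\bar x_n|\le n^{-1}\log(2+2\mathcal L_n)$.*

Proof. (i) Choose a positive polynomial $p$ with $|\log(w/p)|\le\eta$. The trigonometric polynomial $T(\theta)=(p\omega_j)(\cos\theta)$ has degree $N=j+\deg p$, and $|T(\theta_{j+1})|\ge e^{-A-2\eta}\max|T|$. The Bernstein–Szegő inequality $T'^2+N^2T^2\le N^2\max T^2$ shows that every zero of $T$ is at distance at least $N^{-1}\arcsin e^{-A-2\eta}$ from $\theta_{j+1}$. Since $\eta>0$ is arbitrary, (i) follows.

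(ii) The same argument with $p=1$ shows that all mutual $\rho$-distances are at least $c/n$, where $c$ depends only on $A,b,w$. By (3.9), the $i$-th point counted from the nearer endpoint has $\delta_k\ge ci/n^2$. Sum (3.3) over $k$.

(iii) The error of Lagrange interpolation of $T_n$ is $2^{n-1}\omega_n$. Hence $U^*:=\max U_n\le\log(2+2\mathcal L_n)$. By (3.10), $U_n$ has mean zero and

$$2\pi n|\bar x_n|=\Big|\int_0^{2\pi}(U^*-U_n)\cos\theta\,d\theta\Big|\le2\pi U^*.\qquad ■$$

Put

$$N(x,y)=1+n\rho(x,y),\qquad D(y)=n\min_{k\le n}\rho(y,x_k).$$

Note that $N(x,z)\le N(x,y)N(y,z)$.

LEMMA 3.4 *Let (3.2) hold for all $j\ge n_0$. There is $K$, depending only on $A$, such that for all sufficiently large $n$ and all $y,z\in X$ with $D(y)>0$,*

$$\frac{|\omega_n(z)|}{|\omega_n(y)|}\le K\,\frac{N(y,z)^K}{D(y)^4}. \tag{3.11}$$

*In particular, taking $z=y$ gives $D(y)\le K^{1/4}$ throughout $X$.*

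Proof. Constants $c,C$ in this proof depend only on $A$. The threshold for $n$ may also depend on $w$ and on the first $n_0$ points.

By Lemma 3.3(i), the mutual $\rho$-distances are at least $c/n$. By uniform continuity, $w(x)/w(z)\le2N(x,z)$ for all $x,z$ when $n$ is large. Thus (3.3) and (3.9) give

$$|\ell_{k,n}(z)|\le CN(z,x_k)^{2\kappa+1}\qquad(k>n_0). \tag{3.12}$$

Put $D_0=\min(1,D(y))$. By (3.9) and the triangle inequality,

$$\frac{|x-x_k|}{|y-x_k|}\le C\frac{N(x,y)^2}{D_0^2}\qquad(k\le n,\ x\in X). \tag{3.13}$$

Let $q=\omega_{n_0}$. In $|q(x)/q(y)|$, apply (3.13) to the factor belonging to the zero nearest to $y$. The other zeros are bounded away from $y$. Their factors together are at most $1+C'\rho(x,y)$, where $C'$ depends only on the first $n_0$ points. For $n\ge C'$ we obtain

$$|q(x)/q(y)|\le CN(x,y)^3/D_0^2. \tag{3.14}$$

Let $p=\lceil\kappa\rceil+5$, $m=\lfloor n/2p\rfloor$ and $y=\cos\varphi$. Define

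$$\Psi(s)=\Big(\frac{\sin(ms/2)}{m\sin(s/2)}\Big)^{2p},\qquad J(\cos\theta)=\frac{\Psi(\theta-\varphi)+\Psi(\theta+\varphi)}{1+\Psi(2\varphi)}.$$

Then $J$ is a polynomial of degree at most $n/2$, with $J(y)=1$ and $|J(x)|\le CN(x,y)^{-2p}$.

For $n>2n_0$, apply Lagrange's formula to $Jq/q(y)$ at $y$, and multiply by $\omega_n(z)/\omega_n(y)$. This gives

$$\frac{\omega_n(z)}{\omega_n(y)}=\sum_{n_0<k\le n}J(x_k)\,\frac{q(x_k)}{q(y)}\,\ell_{k,n}(z)\,\frac{z-x_k}{y-x_k}.$$

By (3.12)–(3.14), its modulus is at most

$$C\,\frac{N(y,z)^{2\kappa+3}}{D_0^4}\sum_kN(x_k,y)^{-6}.$$

Separation gives $\sum_kN(x_k,y)^{-2}\le C$, so the last sum is at most $C(1+D(y))^{-4}$. Since $D_0(1+D(y))\ge D(y)$, (3.11) follows. ■

We now return to the algorithm.

LEMMA 3.5 *Under (A) or (B), for every $A>0$ the trial points satisfy (3.2) with $w=E/F$ for all sufficiently large $j$.*

Proof. If $m_n>M_n-\epsilon$ on $X$, then $x_{n+1}$ maximizes $\sigma_n/(m_n-M_n+\epsilon)$. Hence, by Lemma 2.1, for each $A>0$ there is $\eta>0$, depending only on $A,f,\epsilon,\gamma$, with the following property. Inequality (3.2) holds at $j=n$ with $w=E/F$ whenever the four numbers

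$$1/n,\qquad|\bar x_n|,\qquad\|m_n-f\|,\qquad M_n-M \tag{3.15}$$

are less than $\eta$. It suffices to show that they tend to zero.

Under (A), Lemma 2.2 gives $\|m_n-f\|\to0$. Also $f(x_{n+1})\ge M_{n+1}=M_n-o(1)$. Thus for large $n$ and every unobserved $x$,

$$-\frac C{\sigma_n(x)}\le Z_n(x)\le Z_n(x_{n+1})\le-\frac{\epsilon}{2\sigma_n(x_{n+1})}.$$

By Lemma 2.1, (3.2) eventually holds with $w=1$ and some finite $A$. Lemma 3.4 shows that the points are dense, so $M_n\to M$. Lemma 3.3(ii),(iii) gives $\bar x_n\to0$.

Under (B), first take $A=1/60$, so that $\kappa=11/12$. The initial points have mutual $\rho$-distances at least $\pi/n_0$. Their Lagrange polynomials

$$\ell_{k,n_0}(x)=\frac1{n_0}\Big(1+2\sum_{i=1}^{n_0-1}T_i(x_k)T_i(x)\Big)$$

are bounded by 2. Let $n\ge n_0$, and suppose that (3.2) holds with $w=E/F$ for $n_0\le j<n$. Lemmas 3.3 and 2.2 give

$$\mathcal L_n\le Cn^{23/12},\qquad\|m_n-f\|\le Cn^{-1/12},\qquad|\bar x_n|\le Cn^{-1}\log n,$$

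with $C$ independent of $n$ and $n_0$. The initial design gives $M_n-M\le C/n_0$.

If $n_0$ is large enough, all the numbers (3.15) are therefore less than $\eta$, and (3.2) holds at $j=n$. By induction it holds for every $j\ge n_0$. The displayed estimates then hold for all $n\ge n_0$, and Lemma 3.4 gives $M_n\to M$. ■

Proof of Theorem 3.1. Lemmas 3.5 and 3.4 with $A=1$ give

$$\max_{y\in X}\min_{i\le n}\rho(y,x_i)\le C_0/n \tag{3.16}$$

for large $n$, with an absolute $C_0$. In particular $\Delta_n\downarrow0$. Lemma 3.3(i) with $A\downarrow0$ gives

$$\liminf_{n\to\infty}\ n\min_{i<k\le n}\rho(x_i,x_k)\ge\pi/2. \tag{3.17}$$

Put $d_n=\min_{i\le n}\rho(x_i,x^*)>0$. Since $d_n\to0$ and the minimizer is unique,

$$\Delta_n\sim\Lambda(1-x^{*2})^{\alpha/2}d_n^\alpha .$$

The upper bound follows from (3.16). There are infinitely many $n$ with $d_{n+1}<d_n$. For these, $x_{n+1}$ is within $\rho$-distance $2d_n$ of an earlier point. Hence $\limsup nd_n\ge\pi/4$ by (3.17). ■

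EXAMPLE 3.6 Let $f(x)=(x-x^*)^2$. Calvin and Žilinskas (2000) bound $\limsup n^2\Delta_n$ by $4\Gamma_\beta(\epsilon)^2$. As $\epsilon\downarrow0$, this is $O(\epsilon)$ for the Wiener model ($\beta=2$). It is $O(\epsilon\log^2(1/\epsilon))$ for the two-neighbour smooth algorithm ($\beta=1/2$). The correlation (2.1) belongs to their class of smooth models. Yet for the exact algorithm

$$\limsup_{n\to\infty} n^2\Delta_n\ge\frac{\pi^2}{16}(1-x^{*2})$$

for every $\epsilon$, unless $x^*$ is hit exactly. Discarding all but two observations thus improves the asymptotic constant by a factor that is unbounded as $\epsilon\downarrow0$.

## 4. Asymptotic distribution of trial points

Let $\Delta(n,x)$ be the length of a subinterval between adjacent trial points that contains $x$. Let $\mu$ be the arcsine measure, $d\mu=dx/(\pi\sqrt{1-x^2})$.

THEOREM 4.1 *Consider the P-algorithm (2.2) with correlation (2.1), under (A) or (B). For every $x\in(-1,1)$,*

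$$\frac\pi2\le\liminf_{n\to\infty}\frac{n\Delta(n,x)}{\sqrt{1-x^2}}\le\limsup_{n\to\infty}\frac{n\Delta(n,x)}{\sqrt{1-x^2}}\le2C_0. \tag{4.1}$$

*Moreover, there is an absolute constant $C_1$ such that for all sufficiently large $n$, simultaneously for all intervals $I\subset X$,*

$$\big|\#\{i\le n:x_i\in I\}-n\mu(I)\big|\le C_1\log^2\big(2+n\mu(I)\big). \tag{4.2}$$

Discrepancy bounds of order $\log^2n$ for zeros of polynomials go back to Blatt (1992). The error in (4.2) depends only on $n\mu(I)$. Thus the count is asymptotic to $n\mu(I)$ however slowly this quantity grows, even for intervals shrinking to the minimizer.

Proof. The bounds (4.1) follow from (3.16) and (3.17).

For (4.2) use Lemma 3.4 with $A=1$, so that all constants below are absolute. Let $I$ correspond to the arc $[\theta',\theta'']\subset[0,\pi]$, and put $l=\theta''-\theta'+1/n$. By separation there is $\theta_0$ within $1/n$ of $\theta'$ with $D(\cos\theta_0)\ge c$. Applying (3.11) in both directions gives

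$$|U_n(\theta)-U_n(\theta_0)|\le C\log(2+n|\theta-\theta'|)+4\log^+\frac1{D(\cos\theta)}, \tag{4.3}$$

with distances measured on the circle. By separation, the mean of the last term over any arc of length $1/n$ is bounded.

Let $\phi$ be the convolution, on the circle, of the indicator of $[\theta',\theta'']$ with a smooth probability density rescaled to $[-1/n,1/n]$. Define

$$\mathcal D\phi(\theta)=\frac1{2\pi}\,\mathrm{p.v.}\!\int_0^{2\pi}\frac{\phi(\theta)-\phi(t)}{1-\cos(\theta-t)}\,dt .$$

This operator multiplies the $m$-th Fourier coefficient by $|m|$. Hence (3.10) gives

$$\sum_{i\le n}\big(\phi(\theta_i)+\phi(-\theta_i)\big)-\frac n\pi\int_0^{2\pi}\phi\,d\theta=-\frac1\pi\int_0^{2\pi}\big(U_n-U_n(\theta_0)\big)\,\mathcal D\phi\,d\theta. \tag{4.4}$$

By separation, the left side equals $\#\{i\le n:x_i\in I\}-n\mu(I)+O(1)$.

Let $s$ be the distance from $\theta$ to $\{\theta',\theta''\}$. Then

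$$|\mathcal D\phi(\theta)|\le C\min(n,\ 1/s,\ l/s^2).$$

The first bound follows from $0\le\phi\le1$ and $|\phi''|\le Cn^2$. The second is needed only for $s\ge2/n$, where $\phi$ is constant within distance $s/2$ of $\theta$. The third is needed only for $s\ge2l$, where $\phi$ vanishes within that distance.

Split the circle into arcs of length about $1/n$ and use (4.3). The modulus of the right side of (4.4) is at most

$$C\int_0^\infty\log(2+nl+ns)\min(n,\ 1/s,\ l/s^2)\,ds\le C\log^2(2+nl).$$

Since $nl=\pi n\mu(I)+1$, this proves (4.2). ■

The proof used the algorithm only through (3.2). It therefore applies to other sequences, and a modified margin removes all assumptions on the objective.

COROLLARY 4.2 *(i) Classical Leja points of $[-1,1]$ satisfy (3.16), (3.17), (4.1) and (4.2), and $\mathcal L_n=O(n^{11/6})$.*

*(ii) The points obtained by maximizing $\sigma_n$ for the correlation (2.1) satisfy the same four estimates. The Lebesgue constants $\|\sum_k|u_k|\|$ of the kernel interpolant are $O(n^{11/6+\eta})$ for every $\eta>0$.*

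*(iii) Fix $R>1$. In (2.2) replace $M_n-\epsilon$ by any level $y_n<\min m_n$ such that*

$$\max m_n-y_n\le R\,(\min m_n-y_n).$$

*Then for every continuous objective and every initial design the four estimates hold, with positive constants depending only on $R$. In particular $\Delta_n=O(n^{-\alpha})$ if $f(x)-M=O(|x-x^*|^\alpha)$ at a global minimizer $x^*$.*

Levels placed below the minimum of the interpolant are also used by Gutmann (2001).

Proof. In (i), take $w=1$ and $A=0$. In (iii), $\sigma_n(x_{n+1})\ge\|\sigma_n\|/R$, and in (ii) the same holds with $R=1$. By Lemma 2.1, (3.2) eventually holds with $w=1$ and some $A$. Thus $\bar x_n\to0$ by Lemma 3.3. Lemma 2.1 now gives (3.2), eventually, with $w=E$ and any $A>\log R$. Apply Lemmas 3.3 and 3.4, inequality (2.5), and the proof of Theorem 4.1. ■

## 5. Other statistical models

The absence of $\epsilon$ from the lower bound in (3.1) is not peculiar to the Gaussian correlation or to one variable. Let $X=[-1,1]^d$, and let the model have correlation

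$$r(x)=\int_{\mathbb R^d}e^{i\lambda\cdot x}S(|\lambda|)\,d\lambda .$$

The algorithm and the characteristic $\Gamma_\beta$ are defined as before.

THEOREM 5.1 *Let $f$ belong to the native space of the model, let $x^*$ be a global minimizer, and put $d_n=\min_{i\le n}|x_i-x^*|$.*

*(i) Suppose that $S$ is positive and nonincreasing, and that $S(2t)/S(t)\to0$ as $t\to\infty$. Unless $x^*$ is a trial point, for every $\epsilon>0$*

$$\limsup_{n\to\infty}n^{1/d}d_n\ge c\operatorname{dist}(x^*,\partial X),$$

*where $c>0$ depends only on $d$.*

*(ii) Suppose that $S(t)\asymp(1+t)^{-2\nu-d}$ with $\nu>0$. Then*

$$\limsup_{n\to\infty}n^{1/d}d_n\le C\,\Gamma_{d/\nu}(\epsilon)^{1/d},$$

*where $C$ depends only on the model and on $d$.*

Part (i) covers the Gaussian and rational quadratic models, and part (ii) the Matérn models.

Proof. Put $s_n=\|\sigma_n\|$ and $\tau_n=\sigma_n(x_{n+1})$. By compactness, the distance from $x_{n+1}$ to the earlier points tends to zero, so $\tau_n\to0$. By (2.4) and $f(x_{n+1})\ge M_n-o(1)$, every unobserved $x$ satisfies

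$$-\|f\|_H-\frac{\epsilon F(x)}{\sigma_n(x)}\le Z_n(x)\le Z_n(x_{n+1})\le\|f\|_H-\frac{\epsilon-o(1)}{\tau_n}.$$

Hence for large $n$

$$\sigma_n(x)\le2F(x)\tau_n\qquad(x\in X). \tag{5.1}$$

(i) The constants $c,C$ in this part depend only on $d$. We begin with two lower bounds for $s_n$.

Choose $W\asymp n^{1/d}$ so that the kernel $(2\pi)^{-d}\int_{|\lambda|\le W}e^{i\lambda\cdot(x-y)}d\lambda$ has trace $2n$ on $L^2(X)$. Its eigenvalues lie in $[0,1]$, so conditioning on $n$ values leaves trace at least $n$. Since $S\ge S(W)$ on this ball,

$$s_n^2\ge cW^dS(W). \tag{5.2}$$

Next let $m=\lceil dn^{1/d}\rceil$. Some polynomial $p$ of degree at most $m$ vanishes at all $n$ points and has $\|p\|=1$. The moduli of its coefficients add up to at most $C^m$. For $0<t\le2W$ put $a=ct/m$, with $c$ so small that $a\le1$ and $\sqrt d(m+1)a\le t$. The function

$$g(y)=p(y)\prod_{j=1}^d\Big(\frac{\sin ay_j}{ay_j}\Big)^{m+1}$$

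has spectrum in the ball of radius $t$. It satisfies $\|g\|\ge c^m$ and $\|g\|_{L^2(\mathbb R^d)}\le C^ma^{-m-d/2}$. As $\|g\|_H^2\le C\|g\|_{L^2(\mathbb R^d)}^2/S(t)$, (2.3) gives

$$\sqrt{S(t)}\le s_n(Cm/t)^{2m}\qquad(0<t\le2W). \tag{5.3}$$

Any $g$ with $\|g\|_H\le1$ has the form $\int e^{i\lambda\cdot x}G(\lambda)S(|\lambda|)d\lambda$, with $\int|G|^2S\le1$. Discard the frequencies $|\lambda|>2W$. By (5.2) and the assumption on $S$, the square of the resulting error is at most

$$\int_{|\lambda|>2W}S\le C\sum_{j\ge1}(2^jW)^dS(2^jW)=o(s_n^2).$$

For $t=|\lambda|\le2W$, replace $e^{i\lambda\cdot x}$ by its Taylor polynomial of degree $Km-1$. The remainder on $X$ is at most $(e\sqrt d\,t/Km)^{Km}$. If the integer $K=K(d)$ is large, (5.3) shows that its product with $\sqrt{S(t)}$ is at most $2^{-m}s_n$. By the Cauchy–Schwarz inequality and (5.1), $g$ is therefore within $o(\tau_n)$ of a polynomial of degree less than $Km$, uniformly on $X$ and in $g$.

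Take $g$ extremal in (2.3) at $x_{n+1}$, with $g(x_{n+1})=\tau_n$, and let $p_n$ be its approximating polynomial. By Weierstrass's theorem, fix a polynomial $q$ with $q(x^*)=1$ and $|q|\le2/F$ on $X$. By (5.1), the polynomial $P_n=qp_n/\tau_n$ eventually satisfies

$$\|P_n\|\le5,\qquad \max_{i\le n}|P_n(x_i)|=o(1),\qquad P_n(x_{n+1})=q(x_{n+1})+o(1).$$

Its degree is at most $Cn^{1/d}$ for large $n$.

We may assume that $x^*$ is interior and that $d_n\to0$. Along the indices with $d_{n+1}<d_n$, the polynomial $P_n$ changes by $1-o(1)$ between two points within $d_n$ of $x^*$. Bernstein's inequality on the line through them gives

$$1-o(1)\le Cn^{1/d}d_n/\operatorname{dist}(x^*,\partial X).$$

(ii) Now $H$ is the Sobolev space of order $\nu+d/2$. A rescaled bump function in (2.3) gives

$$\sigma_n(x)\ge c\min_{i\le n}|x-x_i|^\nu,$$

as in Wenzel, Santin and Haasdonk (2021). By (5.1), $s_n\to0$. Thus the points are dense, and $m_n-M_n+\epsilon\to\epsilon F$ uniformly. Comparing $x_{j+1}$ with $x^*$ gives, for some $j_0$,

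$$\sigma_j(x_{j+1})\ge\tfrac12F(x_{j+1})\sigma_j(x^*)\ge cF(x_{j+1})d_n^\nu\qquad(j_0\le j<n). \tag{5.4}$$

Partition $X$ into finitely many cubes $Q$ on which $F$ varies by a factor of at most 2. Let $p=\lfloor\nu\rfloor+1$, and let $k$ be the dimension of the space of polynomials of degree less than $p$.

Among any $i>k$ points of $Q$, some $k+1$ lie in a cube of side $h\le C(|Q|/i)^{1/d}$. A combination of evaluations at these points, with largest coefficient of modulus 1, annihilates those polynomials. Its variance is at most

$$C\int\min(1,h|\lambda|)^{2p}S(|\lambda|)\,d\lambda\le Ch^{2\nu}.$$

Hence one of the $i$ points has conditional variance at most $C(|Q|/i)^{2\nu/d}$, given the others. Removing such points in turn, we see that the correlation determinant of any $N$ points of $Q$ is at most $C_Q(C|Q|/N)^{2\nu N/d}$.

Apply this to the $N$ points among $x_{j_0+1},\dots,x_n$ that lie in $Q$. By (5.4) their determinant is at least $(c\,d_n^\nu\min_QF)^{2N}$. Therefore either $N$ is below a bound independent of $n$, or $Nd_n^d\le C\int_QF^{-d/\nu}$. Sum over $Q$ and use $d_n\to0$. ■

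## 6. Conclusions

For the Gaussian correlation on an interval, under (A) or (B), the exact P-algorithm with a fixed margin eventually spaces its points like a passive Chebyshev design, up to absolute factors. The concentration found for the two-neighbour algorithm therefore comes from the approximation. For objectives in the native space, the global characteristic $\Gamma_\beta(\epsilon)$ continues to bound the normalized distance to the minimizer under Matérn models. No such bound holds under the infinitely smooth models of Theorem 5.1(i), when the minimizer is unique, interior and never hit exactly.

These results are asymptotic, with thresholds depending on $f$ and $\epsilon$. They do not describe how quickly the accuracy $\epsilon$ is first reached, nor the effect of decreasing margins. We have not determined whether the initial design in (B) can be dispensed with. The upper bound on the gaps also remains open for other infinitely smooth models and in several variables.

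## References

ANDRIEVSKII, V. and NAZAROV, F. (2022) A simple upper bound for Lebesgue function associated with Leja points on the real line. *Journal of Approximation Theory*, **275**, 105699.

BÅNKESTAD, M., JARL, S. and SJÖLUND, J. (2026) Boundary variance inflation causes acquisition bias in Gaussian processes. arXiv:2606.07561.

BLATT, H.-P. (1992) On the distribution of simple zeros of polynomials. *Journal of Approximation Theory*, **69**, 250–268.

BULL, A.D. (2011) Convergence rates of efficient global optimization algorithms. *Journal of Machine Learning Research*, **12**, 2879–2904.

CALVIN, J. and ŽILINSKAS, A. (1999) On convergence of the P-algorithm for one-dimensional global optimization of smooth functions. *Journal of Optimization Theory and Applications*, **102**, 3, 479–495.

CALVIN, J. and ŽILINSKAS, A. (2000) On the choice of statistical model for one-dimensional P-algorithms. *Control and Cybernetics*, **29**, 2.

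GUTMANN, H.-M. (2001) A radial basis function method for global optimization. *Journal of Global Optimization*, **19**, 201–227.

KUSHNER, H. (1964) A new method of locating the maximum point of an arbitrary multipeak curve in the presence of noise. *Journal of Basic Engineering*, **86**, 97–106.

LEJA, F. (1957) Sur certaines suites liées aux ensembles plans et leur application à la représentation conforme. *Annales Polonici Mathematici*, **4**, 8–13.

POUCHOL, C. (2026) Improved polynomial estimate for the Lebesgue constants of Leja points on finite unions of intervals. Preprint.

TAYLOR, R. and TOTIK, V. (2010) Lebesgue constants for Leja points. *IMA Journal of Numerical Analysis*, **30**, 462–486.

VAZQUEZ, E. and BECT, J. (2010) Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. *Journal of Statistical Planning and Inference*, **140**, 3088–3095.

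WENZEL, T., SANTIN, G. and HAASDONK, B. (2021) A novel class of stabilized greedy kernel approximation algorithms: convergence, stability and uniform point distribution. *Journal of Approximation Theory*, **262**, 105508.

YAROTSKY, D. (2013a) Examples of inconsistency in optimization by expected improvement. *Journal of Global Optimization*, **56**, 1773–1790.

YAROTSKY, D. (2013b) Univariate interpolation by exponential functions and Gaussian RBFs for generic sets of nodes. *Journal of Approximation Theory*, **166**, 163–175.
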